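# Over Which Alphabets Is a Network Separable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose source edges are exposed to an adversary is separable if one inner code serves every error-correcting outer code of capacity-achieving size. We determine how this property can depend on the alphabet. For the Hamming metric and any fixed adversarial power $t\ge1$, the sets of alphabet sizes that occur are exactly the sets of integers $q\ge2$ recognizable in nondeterministic time polynomial in $q$. Two terminals and an unrestricted adversary suffice, and one network can realize any decreasing chain of such sets for $t=1,\dots,r$. Hamming separability is NEXP-hard over each fixed alphabet, and the existence of a suitable alphabet is undecidable. By contrast, when the capacity is positive, separability reduces to a min-cut condition in two cases: the Hamming metric with one terminal, and the rank metric with sufficiently large base field and extension degree.

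## 1 Introduction

Error correction in a network involves an outer code, chosen by the source, and an inner code, run by the intermediate vertices. Against an unrestricted adversary, a linear inner code can be combined with a rank-metric outer code [16]. When only some edges are vulnerable, the vertices may have to decode, which ties the two codes together [1].

Hojny, Kılıç, Kurz and Ravagnani [8] formalized this distinction by introducing *separability* with respect to a metric. They examined two networks and asked for a criterion in the Hamming metric. Their definition fixes the alphabet. In this paper we fix the network and ask over which alphabets it is separable.

For noiseless networks, solvability is known to depend on the alphabet in irregular ways [3, 4], and with general demands it is undecidable [14]. However, solutions can be run side by side, so the set of good alphabet sizes is closed under multiplication. For multicast networks satisfying the min-cut condition, it contains every large prime power [10]. Restricted adversaries are known to make error correction as hard as multiple-unicast coding [9], but that reduction uses protected edges and concerns capacity.

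We show that Hamming separability obeys no such closure rule, even for multicast to two terminals with every edge vulnerable. For each $t\ge1$, the possible sets of alphabet sizes are precisely the first-order spectra, that is, the sets recognizable in nondeterministic time polynomial in $q$. For instance, a network can be separable only over alphabets of prime size, or only over the binary alphabet. We can also prescribe any finite decreasing chain of spectra as the adversarial power grows. The same construction shows that no criterion of the kind requested in [8] can have polynomial-time verifiable certificates, even for one error and binary symbols.

Two terminals is the smallest number for which this happens. With one terminal and positive capacity, Hamming separability is a min-cut condition. We prove the same for the rank metric, with any number of terminals, when the base field and the extension degree are large enough. Along the way we correct two statements of [8]; see Remarks 3.3 and 3.9.

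Our construction borrows three ideas. Masking an edge by an extra message comes from the reductions in [6, 12]. Storing a truth value in the position of a switch comes from Li [13], whose model has edges and messages of fixed size. We have no such edges, and to keep the switches from being constant we use two incompatible networks of Dougherty, Freiling and Zeger [4].

Section 2 fixes the model. Section 3 derives necessary conditions and the min-cut criteria. Section 4 converts systems of functional constraints into two-terminal networks. Section 5 encodes first-order sentences in these systems and proves the main result, Theorem 5.7. Section 6 lists two open questions.

## 2 Problem Statement and Model

We use the model of [8], with $q\ge 2$ an arbitrary integer.

**Definition 2.1.** A **network** $\mathcal N=(\mathcal V,\mathcal E,S,\mathbf T)$ is a finite directed acyclic multigraph with a source $S$ and a nonempty set $\mathbf T\not\ni S$ of terminals. The source has no incoming edges, the terminals have no outgoing edges, and every vertex lies on a path from $S$ to a terminal. We write $n=|\mathrm{out}(S)|$, and $\mu$ for the least size of an edge-cut between $S$ and a terminal.

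Each edge carries a symbol of an alphabet $\mathcal A$ of size $q$, and the source sends a word of $\mathcal A^n$. A **network code** $\mathcal F$ assigns to each intermediate vertex a function from its incoming symbols to its outgoing symbols. The adversary **attacks** an edge by overwriting its symbol. It may attack up to $t\ge1$ edges of a set $\mathcal U$. As in [8, Section 5], we always assume $\mathrm{out}(S)\subseteq\mathcal U\subseteq\mathcal E$.

**Definition 2.2.** Fix $\mathcal F$. Words $x,x'$ are **$(i,j)$-confusable** if some terminal can receive the same word from $x$ with at most $i$ attacked edges and from $x'$ with at most $j$ attacked edges. An outer code $\mathcal C\subseteq\mathcal A^n$ is **unambiguous** if no two distinct codewords are $(t,t)$-confusable. Let $M$ be the largest size of an unambiguous code, over all $\mathcal F$. The **capacity** is $\mathrm C_1=\log_qM$.

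A code **corrects $t$ errors** in a metric if the balls of radius $t$ about its words are disjoint. For the Hamming metric $d^{\mathrm H}$ and for the rank metric, this means minimum distance at least $2t+1$.

**Definition 2.3** (see [8, Definition 5.2]). A network code is **universal** for a metric if every outer code of size $M$ that corrects $t$ errors in that metric is unambiguous. If a universal network code exists, then $(\mathcal N,\mathcal A,\mathcal U,t)$ is **separable**. We set
$$\mathrm{Sep}_t(\mathcal N,\mathcal U)=\{q\ge2 : (\mathcal N,\mathcal A,\mathcal U,t)\text{ is separable for }d^{\mathrm H}\text{ when }|\mathcal A|=q\}.$$

If $\mathrm C_1=0$, separability holds trivially. We will use two consequences of the inclusion $\mathrm{out}(S)\subseteq\mathcal U$.

**Remark 2.4.** First, an unambiguous code has minimum Hamming distance at least $2t+1$. In particular, $\mathrm C_1>0$ implies $n\ge2t+1$. Second, suppose that $x,x'$ are $(i,j)$-confusable, $d^{\mathrm H}(c,x)\le t-i$ and $d^{\mathrm H}(c',x')\le t-j$. Then $c,c'$ are $(t,t)$-confusable, since the adversary can first turn them into $x,x'$.

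**Definition 2.5.** The **spectrum** of a first-order sentence is the set of $q\ge2$ for which it has a model with $q$ elements.

**Theorem 2.6** (Jones and Selman; see [11, 5]). A set of integers $q\ge2$ is a spectrum if and only if a nondeterministic Turing machine accepts it in time polynomial in $q$.

In particular, a finite modification of a spectrum is a spectrum.

## 3 Necessary Conditions and Min-Cut Criteria

### 3.1 Restricted Adversaries and the Rank Metric

We first observe that restricting the adversary preserves separability, unless the capacity was zero.

**Proposition 3.1.** Let $\mathcal U\subseteq\mathcal U'$, and suppose that the capacity for $\mathcal U'$ is positive. For any metric, a network code that is universal for $\mathcal U'$ is universal for $\mathcal U$.

*Proof.* The optimal code sizes satisfy $M\ge M'\ge2$. Any two words of a $t$-error-correcting code of size $M$ lie in a subcode of size $M'$. They are therefore not $(t,t)$-confusable for $\mathcal U'$, and hence not for $\mathcal U$. ∎

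**Theorem 3.2.** Let $\mathcal A=\mathbb F_{\ell^m}$ with $\ell\ge|\mathbf T|$ and $m\ge n$, and suppose $\mathrm C_1>0$. Then $(\mathcal N,\mathcal A,\mathcal U,t)$ is separable for the rank metric over $\mathbb F_\ell$ if and only if $\mu=n$.

*Proof.* Sufficiency is the standard argument of [16]. If $\mu=n$ and $\ell\ge|\mathbf T|$, there is a linear network code with coefficients in $\mathbb F_\ell$ whose transfer matrix $G$ to each terminal has rank $n$; see [10]. The terminal receives $xG+e$, where $e$ has rank at most $t$. Thus $(t,t)$-confusable words satisfy $\mathrm{rk}(x-x')=\mathrm{rk}((x-x')G)\le2t$.

For necessity, the Singleton bound gives $2\le M\le q^{n-2t}$. There are nested Gabidulin codes of length $n$, dimensions $1,\dots,n-2t$ and minimum rank distances $n,\dots,2t+1$; see [7]. The largest one contains words of every rank from $2t+1$ to $n$. Rank isometries act transitively on pairs at a given distance. Hence any two words at rank distance at least $2t+1$ lie in a $t$-error-correcting code of size $M$.

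If $\mu<n$, two distinct words $x,x'$ produce the same symbols on a minimum cut, so they are $(0,0)$-confusable. Keep one nonzero coordinate of $x-x'$. By changing at most $t$ other coordinates in each word, we can make $2t+1$ coordinates of the difference linearly independent over $\mathbb F_\ell$. By Remark 2.4, the network code is not universal. ∎

**Remark 3.3.** It is stated in [8, Section 5] that networks with an unrestricted adversary are always separable for the rank metric. Under Definition 2.3, this needs a cut condition. For a counterexample, take four parallel edges $S\to V$, three parallel edges $V\to T$, $t=1$ and $m\ge4$. The known achievability of capacity by suitably chosen rank-metric codes is unaffected.

### 3.2 The Hamming Metric

Universality only constrains pairs of words that lie in a large code, and such pairs need not occur at every distance. The next lemma controls the missing distances.

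**Lemma 3.4.** Let $n\ge2t+1$. Let $D$ be the set of nonzero distances that occur in some largest code in $\mathcal A^n$ of minimum distance at least $2t+1$.

1. Consecutive elements of $D\cup\{0\}$ differ by at most $2t+1$. In particular, $\min D=2t+1$.
2. We have $\max D\ge n-2t$.
3. If $q>2^nn$, then $D=\{2t+1,\dots,n\}$.

*Proof.* Identify $\mathcal A$ with $\mathbb Z_q$.

1. Suppose that $\delta<\delta'$ are consecutive and $\delta'-\delta\ge2t+2$. Take a largest code containing $0$ and a word $c$ of weight $\delta'$. Let $e$ have weight one and agree with $c$ in a nonzero coordinate. Add $e$ to all codewords of weight at most $\delta$. The moved words have weight at most $\delta+1$, and the others have weight at least $\delta'$. We therefore obtain another largest code. It has the distance $\delta'-1$, a contradiction.

2. Take a largest code containing $0$. By maximality, a word of weight $n$ is within distance $2t$ of a codeword.

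3. Put $\kappa=n-2t$. A Reed–Solomon code over a prime field of size between $q/2$ and $q$ shows that a largest code has at least $(q/2)^\kappa$ words. For $0\le j<\kappa$, it has a subcode of size at least $2^{-\kappa}q^{\kappa-j}$ that is constant on the first $j$ coordinates. Fix a word $c$ of this subcode. Any $\kappa$ coordinates determine a codeword, so at most $nq^{\kappa-j-1}$ words of the subcode agree with $c$ in a further coordinate. Some word is therefore at distance exactly $n-j$ from $c$. ∎

**Lemma 3.5.** Suppose that $\mathrm C_1>0$ and that $\mathcal F$ is universal for $d^{\mathrm H}$. Let $x,x'$ be $(i,j)$-confusable with $i,j\le t$, and put $d=d^{\mathrm H}(x,x')$.

1. We have $d\ne i+j+1$.
2. If $i+j=0$, then $d=0$.
3. If $i+j=1$, then $d\le1$ or $d=n$.

*Proof.* If one of the claims fails, there is $\delta\in D$ with $|\delta-d|\le2t-i-j$. For Part 1, take $\delta=2t+1$. For the other parts, Lemma 3.4 shows that every $d\in[1,n]$ is within $2t$ of $D$, and that every $d\in[2,n-1]$ is within $2t-1$ of $D$.

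Change $|\delta-d|$ distinct coordinates, at most $t-i$ in $x$ and at most $t-j$ in $x'$, to obtain words $c,c'$ at distance $\delta$. They are $(t,t)$-confusable by Remark 2.4. Hamming isometries act transitively on pairs at distance $\delta$. Hence $c,c'$ lie in a largest code, and so in a subcode of size $M$. This contradicts universality. ∎

**Proposition 3.6.** Suppose that $|\mathbf T|=1$ and $\mathrm C_1>0$. Then $(\mathcal N,\mathcal A,\mathcal U,t)$ is separable for $d^{\mathrm H}$ if and only if $\mu=n$.

*Proof.* If $\mu<n$, two distinct words are $(0,0)$-confusable, which Lemma 3.5 forbids. If $\mu=n$, forward the source symbols along $n$ edge-disjoint paths. ∎

**Proposition 3.7.** The set $\mathrm{Sep}_t(\mathcal N,\mathcal U)$ is a spectrum. If $t\ge2$ and the capacity for power $t$ is positive over some alphabet, then $\mathrm{Sep}_t(\mathcal N,\mathcal U)\setminus\mathrm{Sep}_{t-1}(\mathcal N,\mathcal U)$ is finite.

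*Proof.* If the capacity is always zero, the set contains all $q\ge2$. Otherwise the capacity is positive for all large $q$, because the vertices can first retract their inputs onto a smaller alphabet.

For large $q$, Part 3 of Lemma 3.4 then shows that $\mathcal F$ is universal if and only if all $(t,t)$-confusable words are at distance at most $2t$. This is a first-order sentence about the functions in $\mathcal F$. It quantifies over two words and the replacement symbols, and takes a finite conjunction over the terminals and the sets of attacked edges. Thus $\mathrm{Sep}_t(\mathcal N,\mathcal U)$ is a finite modification of a spectrum.

If $\mathcal F$ has this property, then $(t-1,t-1)$-confusable words are at distance at most $2t-2$, by Remark 2.4 and $n\ge 2t+1$. So $\mathcal F$ is also universal for power $t-1$. ∎

We say that an edge **delivers** a source symbol if, in the absence of attacks, it carries a bijective function of that symbol alone.

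**Lemma 3.8.** Suppose that $\mathcal U=\mathcal E$, $\mathrm C_1>0$, and $\mathcal F$ is universal for $d^{\mathrm H}$. Let a terminal have exactly $n$ incoming edges, two of which are each reachable from only one source edge. Then its incoming edges deliver the $n$ source symbols in some order.

*Proof.* By Lemma 3.5, the error-free transfer map $\varphi:\mathcal A^n\to\mathcal A^n$ is injective, hence bijective. Each of the two special edges therefore carries a surjective, hence bijective, function of one source symbol.

Suppose that $d^{\mathrm H}(\varphi(x),\varphi(x'))=1$. Then $x,x'$ are $(1,0)$-confusable. They agree in a coordinate, because one of the special edges carries the same symbol for both. Lemma 3.5 gives $d^{\mathrm H}(x,x')=1$. Thus $\varphi^{-1}$ is an automorphism of the finite Hamming graph. Every such automorphism permutes the coordinates and permutes the symbols within each coordinate [2, Section 9.2]. ∎

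**Remark 3.9.** The network in [8, Proposition 5.4] is claimed not to be separable for $d^{\mathrm H}$, but as drawn it is separable. There, $V_2$ receives $x_1,x_2,x_3$, while $T_1$ receives $x_1$ from $V_1$ and $T_2$ receives $x_3$ from $V_3$. Let $V_2$ forward $(x_2,x_3)$ to $T_1$ and $(x_1,x_2)$ to $T_2$. One attacked edge then changes at most one symbol at each terminal. The phenomenon that the example was meant to exhibit does occur; see Example 5.8.

## 4 A Family of Two-Terminal Networks

In this section we construct networks whose universal codes solve prescribed constraints. Given a set $I$ of functions on $\mathcal A^k$, a **fibre** of $I$ is a maximal set of points on which all members of $I$ are constant.

**Definition 4.1.** A **system** consists of coordinates $x_1,\dots,x_k$, a finite ordered list of **unknowns**, and finitely many constraints of two kinds.

- A **dependency** $I\to f$ consists of an unknown $f$ and a set $I$ of coordinates and earlier unknowns.
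- A **test** $(I,s)$ consists of a set $I$ of coordinates and unknowns, and a **level** $s\ge1$.

An **assignment** over $\mathcal A$ makes each unknown a function $\mathcal A^k\to\mathcal A$, in such a way that $f$ is constant on the fibres of $I$ for every dependency $I\to f$.

An assignment is a **$t$-solution** if, for every test $(I,s)$, the fibres of $I$ have Hamming diameter at most $1$ when $s\le t$, and have at most $q$ points when $s>t$. It is a **weak $t$-solution** if, for every test $(I,s)$ with $s\le t$, no fibre of $I$ contains two points at distance $2s$.

A set of diameter at most $1$ lies on an axis-parallel line, so it has at most $q$ points. For a test of level $1$ that lists all coordinates but two, the two notions impose the same condition.

**Example 4.2.** Take coordinates $u,v$, one unknown $f$, and the test $(\{f\},1)$. There are at most $q$ fibres, each contained in a line, and they partition $\mathcal A^2$. They must be $q$ parallel lines. So $f$ is a bijective function of $u$ alone or of $v$ alone. The product of two solutions that make different choices is not a solution.

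Fix a system $\Gamma$ and an integer $r\ge1$. We may assume that $\Gamma$ has a test, by adding one that lists all coordinates. We number the tests $\tau=1,\dots,K$.

We may also assume that each unknown has exactly two dependencies. Missing ones can be taken to list all coordinates. If $f$ has dependencies on $I_1,\dots,I_m$ with $m>2$, introduce unknowns $f_2,\dots,f_m=f$. Let $f_2$ have the dependencies on $I_1$ and $I_2$, and let each later $f_j$ have those on $\{f_{j-1}\}$ and $I_j$.

**Notation 4.3.** Some edges, including all source edges, will be called **thin**. A thin edge ends at its own **relay**, a vertex with no other incoming edge. A vertex **reads** a thin edge if it receives $2r+1$ parallel edges from that relay.

A **cell** $\gamma$ has an **input**, a **reference**, and a **colour** in $\{1,2\}$. The input and the reference are sets of previously constructed thin edges. The cell consists of:

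- a new source edge $w_\gamma$;
- a vertex $V_\gamma$ that reads $w_\gamma$ and the input, and emits a thin edge $h_\gamma$;
- a vertex $W_\gamma$ that reads $h_\gamma$ and the reference, and sends one edge to the terminal $T_1$ or $T_2$ given by the colour.

When a cell is listed in an input or a reference, or is read by a vertex, it stands for the two edges $h_\gamma,w_\gamma$.

A **bundle** with input $I$ and reference $J$ is a sequence of cells $\gamma_0,\dots,\gamma_{2r}$ of alternating colours, all with input $I$. The reference of $\gamma_0$ is $J$, and the reference of $\gamma_l$ is $\gamma_{l-1}$ for $l\ge1$.

The repetition in a bundle protects a symbol against the adversary. The chain of references will prevent the bundle from carrying more than one symbol.

**Definition 4.4.** The network $\mathcal N(\Gamma,r)$ has terminals $T_1,T_2$ and is built in the following order.

1. Create $2r+1$ **idle** source edges, and source edges $y_{\tau,i}$ for $1\le\tau\le K$ and $1\le i\le k$.
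2. For each coordinate $x_i$, create a bundle whose input and reference are both $\{y_{1,i},\dots,y_{K,i}\}$.
3. For each unknown $f$ in turn, with dependencies $I\to f$ and $J\to f$, create a bundle. Its input consists of the bundles of $I$, and its reference consists of the bundles of $J$.
4. For each test $\tau=(I,s)$, create a vertex that reads all coordinate bundles and emits $2s-1$ thin edges, the **hints** of $\tau$.
5. For each test $\tau=(I,s)$ and each $i$, create an **output cell** of colour $2$ with reference $\{y_{\tau,i}\}$. Its input consists of the bundles of $I$, the hints of $\tau$, and all $y_{\sigma,j}$ with $\sigma\ne\tau$. A vertex $O_{\tau,i}$ reads this cell and sends one edge to $T_1$.
6. Add single **direct** edges from source relays to the terminals. The terminal $T_1$ receives one for each idle edge and each $w_\gamma$ of colour $2$. The terminal $T_2$ receives one for each idle edge, each $y_{\tau,i}$, and each $w_\gamma$ of colour $1$.

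Each terminal has exactly $n$ incoming edges, one **assigned** to each source edge. A direct edge is assigned to its own source edge, the edge from $W_\gamma$ to $w_\gamma$, and the edge from $O_{\tau,i}$ to $y_{\tau,i}$.

We take $\mathcal U=\mathcal E$ and $1\le t\le r$. A repetition code on the idle edges gives $\mathrm C_1\ge1$. From now on, a thin edge and its symbol have the same name.

**Lemma 4.5.** If $\Gamma$ has a $t$-solution over $\mathcal A$, then $(\mathcal N(\Gamma,r),\mathcal A,\mathcal E,t)$ is separable for $d^{\mathrm H}$.

*Proof.* We construct a network code under which each terminal receives a word within distance $t$ of the word sent. Such a code is universal.

Identify $\mathcal A$ with $\mathbb Z_q$. Relays forward their symbols, and a vertex that reads a thin edge takes the majority of the $2r+1$ copies. It thus always learns the symbol that reached the relay. Let $y,w$ denote the symbols that reach the source relays, and put $x_i=\sum_\tau y_{\tau,i}$. Each $V_\gamma$ computes a value $a_\gamma$ from its input and sends $a_\gamma+w_\gamma$.

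In the bundle of $x_i$ we take $a_\gamma=x_i$, and in the bundle of $f$ we take $a_\gamma=f(x)$. A vertex that reads a bundle recovers this value as the majority of the differences $h_\gamma-w_\gamma$. At most $r$ of the edges $h_\gamma$ are attacked, so by induction all these values are computed correctly.

The vertex $W_\gamma$ recomputes $a_\gamma$ from its reference and subtracts it from $h_\gamma$. For the first cell of the bundle of an unknown, this uses the second dependency. For a later cell $\gamma_l$, it uses $h_{\gamma_{l-1}}-w_{\gamma_{l-1}}$. An attack on $h_{\gamma_l}$ can therefore spoil only the outputs of $W_{\gamma_l}$ and $W_{\gamma_{l+1}}$. These go to different terminals.

Now consider a test $\tau=(I,s)$. Each fibre of $I$ has at most $q$ points, and we label them by distinct symbols. Every hint carries the label of $x$. The output cells of $\tau$ know the fibre of $x$. They apply a common majority rule to the hints and select the point $\tilde x$ of the fibre with that label. If there is no majority or no such point, they select a fixed point of the fibre.

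If $s>t$, or if no hint is attacked, then $\tilde x=x$. In the remaining case $d^{\mathrm H}(\tilde x,x)\le1$. The $i$th output cell $\gamma$ uses
$$a_\gamma=\tilde x_i-\sum_{\sigma\ne\tau}y_{\sigma,i}.$$
The vertex $O_{\tau,i}$ sends $h_\gamma-w_\gamma$, and $W_\gamma$ sends $h_\gamma-y_{\tau,i}$. So attacks on the hints of $\tau$ together spoil at most one symbol at each terminal. The same holds for an attack on the edge $h_\gamma$ of an output cell.

Finally, an attack on a source edge or on an edge entering a terminal accounts for at most one symbol at each terminal. Each terminal therefore receives at most $t$ wrong symbols. ∎

**Lemma 4.6.** If $(\mathcal N(\Gamma,r),\mathcal A,\mathcal E,t)$ is separable for $d^{\mathrm H}$, then $\Gamma$ has a weak $t$-solution over $\mathcal A$.

*Proof.* Fix a universal network code. Until Step 4, no edge is attacked.

*Step 1. If the edge leaving $W_\gamma$ delivers $w_\gamma$, then $h_\gamma$ is a function of $w_\gamma$ and the reference.*

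Fix values of the reference symbols that occur together. These symbols do not depend on $w_\gamma$. Varying $w_\gamma$ shows that the output of $W_\gamma$, viewed as a function of $h_\gamma$, is onto $\mathcal A$. This function is therefore a bijection, and $h_\gamma$ is determined by the output.

*Step 2. Every edge entering a terminal delivers its assigned symbol.*

Lemma 3.8 applies to both terminals, because of the idle edges. The direct edges must deliver their own symbols. At $T_2$, the remaining symbols are the $w_\gamma$ of colour $2$. The vertex $W_\gamma$ is not reachable from $w_\delta$ when $\delta$ is constructed after $\gamma$. Induction on the order of construction proves the claim at $T_2$.

Step 1 now applies to the output cells. It shows that $O_{\tau,i}$ sends a function of $y_{\tau,i}$ and the symbol $w_\gamma$ of its cell. The latter already reaches $T_1$ on a direct edge, so $O_{\tau,i}$ delivers $y_{\tau,i}$. The remaining symbols at $T_1$ are the $w_\gamma$ of colour $1$, and the same induction applies.

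*Step 3. The network code defines an assignment.*

Set all idle symbols and all $w_\gamma$ to a fixed value. For a coordinate or unknown $g$, let $\hat g$ be the symbol $h_{\gamma_0}$ of its bundle. By Steps 1 and 2, every symbol of that bundle is a function of $\hat g$.

For an unknown $f$, the function $\hat f$ respects its first dependency by the wiring of $V_{\gamma_0}$. It respects its second dependency by Step 1. By induction, all $\hat f$ and all hints are functions of $\hat x=(\hat x_1,\dots,\hat x_k)$.

Fix $\tau$, and fix the rows $y_\sigma=(y_{\sigma,1},\dots,y_{\sigma,k})$ for $\sigma\ne\tau$. The outputs of $O_{\tau,1},\dots,O_{\tau,k}$ are then functions of $\hat x$, and they determine $y_\tau$. Hence the map $y_\tau\mapsto\hat x$ is injective. It acts coordinatewise, so it is a bijective isometry of $\mathcal A^k$. In particular, $\hat x$ takes every value, and the functions $\hat f$ define an assignment.

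*Step 4. This assignment is a weak $t$-solution.*

Let $\tau=(I,s)$ with $s\le t$, and suppose that a fibre of $I$ contains two points at distance $2s$. By Step 3, they come from source words $c,c'$ at distance $2s$ that differ only in the row $y_\tau$.

When $c$ is sent, overwrite the first $s$ hints of $\tau$ with their values under $c'$. When $c'$ is sent, overwrite the other $s-1$ hints with their values under $c$. The output cells of $\tau$ have the same inputs in both cases, so the vertices $O_{\tau,i}$ send the same symbols. The other edges entering $T_1$ are not reachable from these hints, and they deliver symbols on which $c,c'$ agree. Thus $c,c'$ are $(s,s-1)$-confusable, contradicting Part 1 of Lemma 3.5. ∎

## 5 Prescribing the Alphabet Sizes

It remains to express first-order sentences by systems. We do this in four lemmas. The first provides truth values, the second makes one of them nonconstant, the third provides a quantifier, and the fourth assembles a model.

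**Definition 5.1.** An **extended system** is a system with finitely many predicates and rules. A **predicate** has a set of coordinates and unknowns as its **arguments**. It is assigned a Boolean function on $\mathcal A^k$ that is constant on the fibres of its arguments. An **$x_i$-line** consists of $q$ points that agree outside $x_i$. The **rules** are of three kinds.

- A **clause** is a disjunction of predicates and negated predicates. It must hold at every point.
- $\mathrm{Inj}(P,f,x_i)$: if $P$ holds at $x$, then the unknown $f$ takes the value $f(x)$ nowhere else on the $x_i$-line through $x$.
- $\mathrm{Const}(P,f,x_i)$: if $P$ holds at $x$, then $f$ is constant on the $x_i$-line through $x$.

Both $t$-solutions and weak $t$-solutions must obey all rules. If there are no tests, we simply speak of solutions.

Using auxiliary predicates and clauses, we may write $\neg P$ or "true" in place of $P$ in a rule.

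**Lemma 5.2.** An extended system can be converted in polynomial time into a system. For every alphabet and every $t$, the conversion preserves the existence of a $t$-solution and the existence of a weak $t$-solution, in both directions.

*Proof.* Whenever we add coordinates, we add them to the list of every existing test. We also add dependencies that make the existing unknowns functions of the old coordinates.

*Removing* $\mathrm{Const}$. Add a coordinate $x_0$. For a rule $\mathrm{Const}(P,f,x_i)$, let $L$ consist of the old coordinates other than $x_i$. Introduce a predicate $P'$ with arguments $L$, and an unknown $g$ placed first in the order. Replace the rule by the clause $P\Rightarrow P'$, the dependency $L\cup\{g\}\to f$, and the rule $\mathrm{Inj}(P',g,x_0)$.

Suppose that these hold and that $P$ holds at a point. Then $g$ is bijective on every $x_0$-line of the $(x_0,x_i)$-plane through that point. On this plane $f$ is a function of $g$ and does not depend on $x_0$, so it is constant. Conversely, if the original rule holds, let $P'$ say that $f$ is constant on the $x_i$-line. Take $g=x_0$ where $P'$ holds, and $g=x_i$ elsewhere.

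Now add coordinates $u,v$, and let $X$ be the set of all other coordinates. Every test introduced below has level $1$ and lists all coordinates but two.

*Removing predicates.* For $P$ with arguments $L$, add an unknown $m_P$, the dependency $L\cup\{u,v\}\to m_P$, and the test $(X\cup\{m_P\},1)$. By Example 4.2, on each $(u,v)$-plane $m_P$ is a bijective function of $u$ or of $v$. We declare $P$ true in the first case and false in the second. This truth value is a function of $L$. Every Boolean function of $L$ arises in this way, by taking $m_P=u$ where it is true and $m_P=v$ elsewhere.

*Removing clauses.* For $P_1\vee\dots\vee P_c$, add an unknown $o$ with the dependencies
$$X\cup\{m_{P_1},\dots,m_{P_c}\}\to o,\qquad\{u\}\to o,$$
and the test $(X\cup\{o\},1)$. The test says that $o$ is an injective function of $u$. This is impossible on a plane where all $P_j$ are false. If the clause holds, we can take $o=u$.

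Exchanging $u$ and $v$ handles clauses with only negated predicates. For mixed clauses, introduce complements $\bar P$ through the clauses $P\vee\bar P$ and $\neg P\vee\neg\bar P$.

*Removing* $\mathrm{Inj}$. For $\mathrm{Inj}(P,f,x_i)$, put $L=(X\setminus\{x_i\})\cup\{f\}$. Introduce a predicate $P'$ with arguments $L$ and the clause $P\Rightarrow P'$, both encoded as above. Add the test $(L\cup\{m_{P'},u\},1)$.

Suppose that $P$ holds at $x$, and that $f(x')=f(x)$ for another point $x'$ of its $x_i$-line. For $v\ne v'$, the points $(x,u,v)$ and $(x',u,v')$ lie in one fibre and violate the test. Conversely, if the rule holds, let $P'$ say that the value of $f$ occurs only once on the line. On each fibre of the test, $x_i$ is then fixed if $P'$ is true, and $v$ is fixed otherwise. ∎

We must now prevent all predicates from being constant. The following result concerns noiseless acyclic networks with several messages, in which each receiver demands specified messages. Such a network is *solvable* if all demands can be met when each message and each edge carries one symbol.

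**Theorem 5.3** (see [4]). There are two such networks $H_1,H_2$ with the following property. The network $H_1$ is solvable exactly when the alphabet size is a power of $2$, and $H_2$ is solvable exactly when it is odd.

**Lemma 5.4.** There is an extended system $\Gamma_0$ without tests that has a solution over every alphabet, and in each of whose solutions some predicate is nonconstant.

*Proof.* The coordinates $z=(z_1,\dots,z_e)$ are the messages of the disjoint union of $H_1$ and $H_2$, where we may assume $e\ge3$. All predicates have arguments $z$.

For each $c\in\{1,2,3\}^e$, take a predicate $Q_c$ and a separate copy of the following constraints. Each edge of $H_1$ and $H_2$ has an unknown, with a dependency on the messages and edges available at its tail. Each demand for a message $z_j$ has an unknown $o$, with one dependency on the inputs of the receiver and another on $\{z_j\}$. We impose $\mathrm{Inj}(Q_c,o,z_j)$. If $Q_c$ held everywhere, both networks would be solvable over $\mathcal A$, contradicting Theorem 5.3.

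For each $a\in\{0,1\}^3$, take a predicate $R_a$ and new unknowns $g_1,g_2,g_3$, each a function of $z_1,z_2,z_3$. For $j=1,2,3$, take an unknown $o_j$ with one dependency on $\{g_1,g_2,g_3\}$ and another on $\{z_j\}$. We impose $\mathrm{Inj}(R_a,o_j,z_j)$ and $\mathrm{Const}(R_a,g_3,z_j)$. If $R_a$ held everywhere, then $g_3$ would be constant and $(g_1,g_2)$ would inject $\mathcal A^3$ into $\mathcal A^2$.

Finally, impose the clause $\bigvee_cQ_c\vee\bigvee_aR_a$. No predicate holds everywhere, so some predicate is nonconstant. It remains to exhibit solutions.

Let $q=2$. Make every $Q_c$ false and its unknowns constant. Let $R_a$ hold exactly when $(z_1,z_2,z_3)=a$. With $b_j=z_j+a_j$, take
$$g_1=b_1+b_2,\qquad g_2=b_2+b_3,\qquad g_3=\mathrm{maj}(b_1,b_2,b_3),\qquad o_j=z_j.$$
The three functions $g_j$ determine $b$, and $g_3$ vanishes on the three lines through $a$.

Let $q\ge3$. Make every $R_a$ false and its unknowns constant. Partition $\mathcal A$ into sets $A_1,A_2,A_3$ of size at most $\lceil q/3\rceil$. Let $Q_c$ hold exactly when $z_j\in A_{c_j}$ for all $j$.

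Both $H_1$ and $H_2$ are solvable over subalphabets of size greater than $q/2$, hence of size at least $\lceil q/3\rceil+1$. For each $j$, choose a map $\rho_j$ from $\mathcal A$ to the relevant subalphabet that is injective on $A_{c_j}$ and sends all other symbols to one further value. In the copy indexed by $c$, run the two solutions on the messages $\rho_j(z_j)$. A demand for $z_j$ yields $o=\rho_j(z_j)$, which obeys its rule. ∎

**Lemma 5.5.** Consider an extended system that contains $\Gamma_0$ on the coordinates $z$ and has further coordinates $x$. Let $P$ be a predicate whose arguments are among the coordinates $x$. One can add unknowns, predicates and rules so that an assignment extends to them if and only if $P$ holds at exactly one point of every $x_i$-line.

*Proof.* Write $x_{-i}$ for the coordinates $x$ other than $x_i$. For each predicate $Q$ of $\Gamma_0$, add an unknown $b$ and a predicate $R$ with arguments $x_{-i}$ and $b$. Impose
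$$\mathrm{Inj}(Q,b,x_i),\qquad\mathrm{Const}(\neg Q,b,x_i),\qquad\mathrm{Const}(P,b,z_j)\ \text{ for all }j,$$
together with the clauses $\neg Q\Rightarrow R$ and $(Q\wedge R)\Rightarrow P$.

Suppose that these rules hold. By Lemma 5.4, some $Q$ is false at a point $z^0$ and true at a point $z^1$. Fix $x_{-i}$. As functions of $x_i$, the map $b(z^0,\cdot)$ is a constant $\beta$ and the map $b(z^1,\cdot)$ is a bijection.

If $P$ holds at $x_i$, then $b(z,x_i)$ does not depend on $z$, so $b(z^1,x_i)=\beta$. This proves uniqueness. The first clause shows that $R$ holds at the arguments $(x_{-i},\beta)$. The second then shows that $P$ holds at the point with $b(z^1,x_i)=\beta$.

Conversely, suppose that $P$ holds exactly when $x_i=\beta(x_{-i})$. Take $b=x_i$ where $Q$ holds and $b=\beta(x_{-i})$ elsewhere. Let $R$ say that $b=\beta(x_{-i})$. All rules are then satisfied. ∎

**Lemma 5.6.** Let $\phi_1,\dots,\phi_r$ be sentences with spectra $\Sigma_1\supseteq\dots\supseteq\Sigma_r$. One can effectively construct an extended system such that, for $1\le t\le r$, it has a $t$-solution if $q\in\Sigma_t$, and has no weak $t$-solution if $q\notin\Sigma_t$.

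*Proof.* Take the vocabularies to be disjoint, add nullary relation symbols $Z_1,\dots,Z_r$, and put
$$\Phi=\bigwedge_{s=1}^r(Z_s\Rightarrow\phi_s).$$
Introduce Skolem functions and replace all functions by their graphs. Then $\Phi$ becomes a relational sentence $\forall a_1\cdots\forall a_k\,\psi$, with $\psi$ a conjunction of clauses, together with the requirement that certain relations be graphs of total functions. We may assume $k\ge2r$. Let $h$ be the largest arity. Start from $\Gamma_0$ and add the coordinates $a_1,\dots,a_k,b_1,\dots,b_h$.

*Equality.* For each unordered pair $\alpha,\beta$ of new coordinates, take a predicate $E_{\alpha\beta}$ with these two arguments. Apply Lemma 5.5 in both directions, so that $E_{\alpha\beta}$ is the graph of a bijection. Add the transitivity clauses $(E_{\alpha\beta}\wedge E_{\beta\gamma})\Rightarrow E_{\alpha\gamma}$. Permuting the symbols within a coordinate preserves all constraints. After relabelling each new coordinate through its bijection with $a_1$, every $E_{\alpha\beta}$ is equality.

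*Relations.* For a relation symbol $R$ of arity $m$, take a predicate $R$ with arguments $b_1,\dots,b_m$. If it must be the graph of a function, apply Lemma 5.5 in the direction $b_m$. For each atom $R(a_{i_1},\dots,a_{i_m})$ of $\psi$, take a predicate $B$ with arguments $a_1,\dots,a_k$. Add the two clauses expressing
$$\Big(\bigwedge_{l=1}^m E_{b_l a_{i_l}}\Big)\Rightarrow(B\Leftrightarrow R).$$
They force $B$ to be the truth value of the atom. Impose the clauses of $\psi$, using these predicates and the equality predicates.

Every solution of the constraints so far gives a model of $\Phi$ on $\mathcal A$, and every such model arises from a solution. The symbols $Z_s$ are predicates without arguments.

*Levels.* For each $s\le r$, take a new unknown $f_1$ that is a function of $a_1$. For $2\le i\le2s$, take a new unknown $f_i$ that is a function of $a_1,a_i$. Impose
$$\mathrm{Const}(\neg Z_s,f_1,a_1),\qquad\mathrm{Inj}(\mathrm{true},f_i,a_1),\qquad\mathrm{Inj}(\mathrm{true},f_i,a_i)\quad(2\le i\le2s).$$
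Add a test of level $s$ that lists $f_1,\dots,f_{2s}$ and all coordinates other than $a_1,\dots,a_{2s}$.

Suppose that $Z_s$ is false, so that $f_1$ is constant. Start at any point and change $a_1$. Each other $f_i$ is a Latin square, so its value is restored by a unique new value of $a_i$, different from the old one. This gives two points of one fibre at distance $2s$. A weak $t$-solution therefore makes $Z_t$ true, and so $q\in\Sigma_t$.

Conversely, if $q\in\Sigma_t$, choose a model of $\Phi$ in which $Z_s$ holds exactly for $s\le t$. Identify $\mathcal A$ with $\mathbb Z_q$ and take $f_i=a_1+a_i$ for $i\ge2$. Take $f_1=a_1$ for $s\le t$, and $f_1=0$ for $s>t$. The fibres of the test have one point in the first case and $q$ points in the second. This is a $t$-solution. ∎

We now have all the ingredients of the main result.

**Theorem 5.7.** Let $\Sigma_1\supseteq\dots\supseteq\Sigma_r$ be spectra. From sentences defining them, one can effectively construct a network $\mathcal N$ with two terminals such that
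$$\mathrm{Sep}_t(\mathcal N,\mathcal E)=\Sigma_t\qquad\text{for }1\le t\le r.$$
For these values of $t$, its capacity is at least $1$ over every alphabet.

Consequently, for each $t\ge1$ and each $\Sigma\subseteq\{2,3,\dots\}$, the following are equivalent.

1. $\Sigma=\mathrm{Sep}_t(\mathcal N,\mathcal U)$ for some network $\mathcal N$ and some $\mathcal U\supseteq\mathrm{out}(S)$.
2. $\Sigma=\mathrm{Sep}_t(\mathcal N,\mathcal E)$ for some network $\mathcal N$ with two terminals.
3. $\Sigma$ is accepted in nondeterministic time polynomial in $q$.

*Proof.* Convert the extended system of Lemma 5.6 into a system $\Gamma$ by Lemma 5.2, and take $\mathcal N=\mathcal N(\Gamma,r)$. Lemmas 4.5 and 4.6 give the two inclusions. The equivalence follows from this, Proposition 3.7 and Theorem 2.6. ∎

One terminal does not suffice. Positivity of the capacity is monotone in $q$, so Proposition 3.6 shows that in this case $\mathrm{Sep}_t$ is an initial segment of $\{2,3,\dots\}$, possibly empty or infinite.

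**Example 5.8.** For each $t\ge1$, there are two-terminal networks with an unrestricted adversary that are separable for $d^{\mathrm H}$ exactly when:

- $q=2$;
- $q\ne2$;
- $q$ is prime;
- a projective plane of order $q$ exists.

All four networks have $\mu=n$, by Part 2 of Lemma 3.5. By Theorem 3.2, they are all separable for the rank metric over every $\mathbb F_{2^m}$ with $m\ge n$.

We close with the consequences for the criterion requested in [8].

**Corollary 5.9.** Fix $t\ge1$, and consider Hamming separability of two-terminal networks with an unrestricted adversary.

1. It is undecidable whether a given network is separable over some alphabet. The same holds for separability over every alphabet, and over all sufficiently large alphabets.
2. Over each fixed alphabet, deciding separability is NEXP-hard. In particular, this problem lies in neither NP nor coNP.

*Proof.* By Trakhtenbrot's theorem and its variants, it is undecidable whether a sentence has an empty spectrum, a full spectrum, or a cofinite spectrum; see [5, Theorem 2.1 and Proposition 3.6]. Omitting models of size one does not affect this. Part 1 now follows from Theorem 5.7.

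For Part 2, we use the NEXP-complete problem of dependency quantified Boolean formulas [15]. An instance consists of clauses in Boolean variables $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_m$, together with sets $J_1,\dots,J_m\subseteq\{1,\dots,k\}$. It asks whether each $\eta_j$ can be made a function of $(\xi_i)_{i\in J_j}$ so that the clauses hold for all $\xi$.

Add coordinates $a_1,\dots,a_k$ to $\Gamma_0$. Represent $\xi_i$ by a predicate with argument $a_i$, and use Lemma 5.5 to make it true at exactly one symbol. Represent $\eta_j$ by a predicate with arguments $(a_i)_{i\in J_j}$, and impose the clauses.

Functions solving the instance give a solution of this extended system. Conversely, given a solution, restrict each $a_i$ to one symbol where $\xi_i$ is true and one where it is false. This yields functions solving the instance.

The system $\Gamma_0$ is fixed, and the constructions in Lemmas 5.2 and 5.5 and Definition 4.4, with $r=t$, take polynomial time. Lemmas 4.5 and 4.6 complete the reduction. The last claim follows from $\mathrm{NP}\ne\mathrm{NEXP}$, since $\mathrm{NEXP}\subseteq\mathrm{coNP}$ would also imply $\mathrm{NP}=\mathrm{coNP}$. ∎

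## 6 Conclusions and Open Questions

We determined the sets of alphabet sizes over which a network can be separable for the Hamming metric. The full range of behaviour already appears with two terminals and an unrestricted adversary. Our networks have many source edges, whereas the first nontrivial outer codes have length three.

1. Which sets $\mathrm{Sep}_1(\mathcal N,\mathcal E)$ occur when the source has exactly three outgoing edges?

We also showed that every finite decreasing chain of spectra occurs as the adversarial power grows. Conversely, as long as the capacity is positive, the sets decrease up to finitely many exceptions. Any exceptions must come from distances that are missing in optimal codes over small alphabets.

2. Can a network with positive capacity for power $t\ge2$ be separable for the Hamming metric at power $t$, but not at power $t-1$?
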